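\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LT}{\textsf{LT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ft}{\lfloor t\rfloor}

\begin{document}

\title{The Best Uniform Regret Bound and a Complete Threshold Expansion for Continuous-Time Dynamic Yield Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider finite-horizon yield management with one product and stationary Poisson demand. \citet{BET} proved that linear threshold policies have uniformly bounded regret. For two customer classes, we express the smallest uniform bound available to any policy as a convergent series. A linear threshold whose last $m$ steps are set optimally attains this bound up to an error exponentially small in $m$. As $m$ grows, one price-independent slope, a logarithmic mean of the demand rates, eventually beats each other admissible slope. The sharpest estimate rests on an expansion of the $n$-th optimal switching time to all orders in $1/n$, which we prove for any number of classes. Finally, for two classes and under monotonicity and Lipschitz conditions, we give an integral test that decides whether a nonlinear threshold has bounded regret.

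\section{Background}

A retailer has $n$ units to sell over a horizon of length $T$, with no replenishment and no salvage value. Unit orders arrive in two independent Poisson streams. \emph{Offline} orders have rate $\lambda_1>0$ and pay $p_1$. \emph{Online} orders have rate $\lambda_2>0$ and pay $p_2\in(0,p_1)$. Each order is accepted or rejected on arrival. We write $t$ for the time remaining and put $\lambda_{1,2}=\lambda_1+\lambda_2$. The \emph{regret} of a policy is its expected revenue shortfall against the best allocation in hindsight.

The optimal policy serves offline orders while stock lasts. With $k$ units left, it serves an online order exactly when $t\le t_k$, for certain \emph{switching times} $t_1<t_2<\cdots$ \citep{Liang,FX}. \citet{Hodge} suggested replacing $t_k$ by $k/\beta$, which gives the linear threshold policy $\beta$-\LT{}. The main theorem of \citet{BET} states that, for $\beta\in(\lambda_1,\lambda_{1,2})$, its regret is at most a constant independent of $n$ and $T$. We strengthen both the conclusion and the scope of that theorem.

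First, we identify the smallest constant $\rho^*$ that any policy can achieve, and we measure how quickly a linear threshold approaches it when its last $m$ steps are corrected. For the slope
\begin{equation}\label{eq:beta}
\beta^*=\frac{\lambda_2}{\ln(\lambda_{1,2}/\lambda_1)},\qquad\text{with}\qquad
\gamma=\frac{\lambda_1}{\beta^*}-1-\ln\frac{\lambda_1}{\beta^*}>0,
\end{equation}
the excess over $\rho^*$ is $O(m^{-11/2}e^{-\gamma m})$. For every other slope in $(\lambda_1,\lambda_{1,2})$ it is at least of order $m^{-3/2}e^{-\gamma m}$.

Second, we prove that $t_n$ has an asymptotic expansion $n/\beta^*+c_0+c_1/n+c_2/n^2+\cdots$ to all orders, and we extend this to every threshold of the multi-class problem. \citet{Hodge} conjectured that the step widths $t_{n+1}-t_n$ converge, and \citet{BET} conjectured that the limit does not depend on the prices. Both statements follow from the first two terms.

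Third, within a regular class of thresholds that contains the linear ones, we determine exactly which have bounded regret. For example, a threshold equal to $\lambda_1t+\sqrt{\kappa\lambda_1t\ln t}$ for large $t$ does so if and only if $\kappa>1$.

\subsection{Related Work}

Bounded regret was obtained by \citet{AG} for the multi-secretary problem, and by \citet{BW} and \citet{VB} for network revenue management. More recent guarantees cover first-order learning algorithms \citep{LZ} and, measured against the optimal policy, customer types that disappear \citep{ALLW}. Those models are broader than ours, but the guarantees do not identify the optimal constant. The method of \citet{VB} adds up the probabilities of a wrong decision over time. For the threshold in the example above, the sum of the worst-case error probabilities converges only when $\kappa>2$.

Several of our tools are borrowed. The slope $\beta^*$ is the one along which two Poisson likelihoods agree, as in sequential testing \citep{PS}. We also recall it from work of Defourny on steering a two-rate point process to an exact count, which is not used here. Our equation for marginal values is of the type studied by \citet{HP}. Exponential tilting, barriers of size $t^{-3/2}$ and matching with a travelling wave come from the theory of Fisher--KPP fronts \citep{Bramson,NRR}; \citet{BD} study a lattice front defined by switching times. Expanding a resolvent in a square root follows \citet{JK}. The integral test is in the tradition of Kolmogorov's test and of the results of \citet{CL} on the largest excess over a boundary.

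\subsection{Definitions and Notation}

Let $N_1(t)$ and $N_{1,2}(t)$ count the offline orders and all orders in the \emph{last} $t$ time units, so both increase with $t$. Let $f(x,k)=e^{-x}x^k/k!$, with $f(x,k)=0$ for $k<0$, and let $x^\pm=\max\{\pm x,0\}$. The \emph{inventory position} $R(t)$ is $n$ minus the number of offline arrivals and accepted online orders in $(t,T]$. It can be negative.

We write $\rho_{\mathrm P}(n,T)$ for the regret of a policy P and $\hat\rho_{\mathrm P}=\sup_{n,T}\rho_{\mathrm P}(n,T)$. Let $V_n(t)$ be the optimal expected revenue. Put $t_0=0$ and
\[
w_n(t)=V_n(t)-V_{n-1}(t)-p_2\quad(n\ge1),\qquad w_n(t)=p_1-p_2\quad(n\le0).
\]
For an integer $m\ge0$, the $(\beta,m)$-\LT{} policy uses the switching times
\[
\hat t_k=t_k\quad(k\le m),\qquad \hat t_k=t_m+(k-m)/\beta\quad(k>m).
\]
Thus $(\beta,0)$-\LT{} is $\beta$-\LT{}. The policy with threshold function $\theta$ accepts an online order when the inventory is positive and at least $\theta(t)$. All these policies serve offline orders while stock lasts.

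The letter $C$ denotes a positive constant that may change between lines. It may depend on the rates, the prices, and $\beta$ or $\theta$, but not on $n$, $T$ or $m$.

\section{Linear and Nearly Linear Threshold Policies}

Our main result is the following. With $m=0$, parts (a) and (b) recover the theorem of \citet{BET}.

\begin{theorem}\label{thm:main}
Let $\rho^*=\lambda_1\sum_{k\ge0}\int_{t_k}^{t_{k+1}}w_k(t)\,dt$, and let $\beta\in(\lambda_1,\lambda_{1,2})$.
\begin{enumerate}
\item[(a)] $\min_{\mathrm P}\hat\rho_{\mathrm P}=\hat\rho_\opt=\rho^*<\infty$. Moreover, $\rho_\opt(n,T)\to\rho^*$ whenever $T\to\infty$ and $n/T\to\alpha\in(\lambda_1,\lambda_{1,2})$.
\item[(b)] There are $C,\varepsilon>0$ such that, for all $m$, $n$ and $T$,
\[
\rho_{\beta,m}(n,T)\le\rho_\opt(n,T)+Ce^{-\varepsilon m},\qquad
\rho_{\beta^*,m}(n,T)\le\rho_\opt(n,T)+C(1+m)^{-11/2}e^{-\gamma m}.
\]
\item[(c)] If $\beta\ne\beta^*$, then $\liminf_{m\to\infty}m^{3/2}e^{\gamma m}(\hat\rho_{\beta,m}-\rho^*)>0$.
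\end{enumerate}
\end{theorem}

\noindent Its proof requires a precise description of the optimal threshold.

\begin{theorem}\label{thm:exp}
There are real numbers $c_0,c_1,\ldots$, depending on the rates and prices, such that for every $r\ge0$,
\[
t_n=\frac n{\beta^*}+c_0+\frac{c_1}n+\cdots+\frac{c_r}{n^r}+O(n^{-r-1})\qquad(n\to\infty).
\]
In particular, $t_{n+1}-t_n=\lambda_2^{-1}\ln(\lambda_{1,2}/\lambda_1)+O(n^{-2})$ for all $p_1>p_2>0$.
\end{theorem}

\noindent The third result locates the point at which bounded regret is lost.

\begin{theorem}\label{thm:test}
Let $\theta:[0,\infty)\to[0,\infty)$ be continuous. Suppose that on some interval $[T_0,\infty)$ it has one of the forms
\[
\text{(i) }\ \theta(t)=\lambda_1t+\psi(t)\sqrt{\lambda_1t},\qquad
\text{(ii) }\ \theta(t)=\lambda_{1,2}t-\psi(t)\sqrt{\lambda_{1,2}t},
\]
where $\psi\ge0$ is non-decreasing and the term containing $\psi$ is Lipschitz with constant less than $\lambda_2$. Then $\hat\rho_\theta<\infty$ if and only if
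\begin{equation}\label{eq:test}
\int^\infty t^{-1/2}e^{-\psi(t)^2/2}\,dt<\infty.
\end{equation}
\end{theorem}

\noindent The $\beta$-\LT{} policy is case (i) with $\psi(t)=(\beta-\lambda_1)\sqrt{t/\lambda_1}$. We prove Theorem \ref{thm:exp} in Sections \ref{sec:line} and \ref{sec:exp}, deduce Theorem \ref{thm:main} in Section \ref{sec:regret}, and prove Theorem \ref{thm:test} independently in Section \ref{sec:test}.

\subsection{Preliminaries}\label{sec:prelim}

Rescale time so that $\beta^*=1$, and write $a=\lambda_1$ and $b=\lambda_{1,2}$. Then $a<1<b$ and $ae^{1-a}=be^{1-b}=e^{-\gamma}$. With $F(w)=aw^+-bw^-$, the Bellman equation is $V_n'=a(p_1-p_2)-F(w_n)$. Hence
\begin{equation}\label{eq:ode}
w_n'=F(w_{n-1})-F(w_n),\qquad w_n(0)=-p_2\qquad(n\ge1).
\end{equation}

The difference $d_n=w_{n-1}-w_n$ satisfies $w_n'=\varrho_nd_n$ and $d_n'=w_{n-1}'-\varrho_nd_n$ for some $\varrho_n(t)\in[a,b]$. By induction, $d_n>0$ and $w_n'>0$ for $t>0$, and $w_n(t)\uparrow p_1-p_2$ as $t\to\infty$. So $t_n$ is the unique zero of $w_n$, and it increases strictly with $n$. Also $(w_n+p_2)'\le b(w_{n-1}+p_2)$, which gives $w_n(t)+p_2\le p_1(bt)^n/n!$ and therefore $t_n\to\infty$.

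For $s\in(t_{k-1},t_k]$, put $k(s)=k$ and $\mu(s)=aw_{k-1}(s)>0$. Then $\rho^*=\int_0^\infty\mu$. By \eqref{eq:ode}, for almost every $t$,
\[
(w_n^+)'=a(w_{n-1}^+-w_n^+)-\mu\mathbf 1_{\{n=k(t)\}},\qquad
(w_n^-)'=b(w_{n-1}^--w_n^-)-\mu\mathbf 1_{\{n=k(t)\}}.
\]
Solving these linear equations gives
\begin{equation}\label{eq:duh}
\begin{aligned}
w_n^+(t)&=(p_1-p_2)\Prob(N_1(t)\ge n)-\int_0^t\mu(s)f\big(a(t-s),n-k(s)\big)\,ds,\\
w_n^-(t)&=p_2\Prob(N_{1,2}(t)<n)-\int_0^t\mu(s)f\big(b(t-s),n-k(s)\big)\,ds.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:id}
Let $I_k$ be the interval between $t_k$ and $\hat t_k$, and let $R$ be the inventory position under $(\beta,m)$-\LT{}. Then
\begin{gather}
\rho_\opt(n,T)=\int_0^T\mu(s)\,\Prob\big(N_1(T-s)\le n-k(s)<N_{1,2}(T-s)\big)\,ds,\label{eq:opt}\\
\rho_{\beta,m}(n,T)-\rho_\opt(n,T)=\lambda_2\sum_{k>m}\int_{I_k\cap[0,T]}|w_k(t)|\,\Prob(R(t)=k)\,dt.\label{eq:gap}
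\end{gather}
\end{lemma}

\begin{proof}
In hindsight, the $k$-th unit has expected value $(p_1-p_2)\Prob(N_1(T)\ge k)+p_2\Prob(N_{1,2}(T)\ge k)$. Subtract $V_k-V_{k-1}=p_2+w_k^+-w_k^-$, apply \eqref{eq:duh}, and sum over $1\le k\le n$. This gives \eqref{eq:opt}.

For \eqref{eq:gap}, apply Dynkin's formula to the revenue collected so far plus $V_{R(t)^+}(t)$. By the Bellman equation, its drift is $-\lambda_2|w_k(t)|$ when $R(t)=k>m$ and $t\in I_k$, and zero otherwise.
\end{proof}

\subsection{Convergence to a Line}\label{sec:line}

Near its zero, $w_n$ is exponentially small. To remove the exponential factor, define for $n\in\Z$ and $t\in\R$
\[
H^a_n(t)=a^ne^{(1-a)t},\qquad H^b_n(t)=b^ne^{(1-b)t},\qquad H_n=\max\{H_n^a,H_n^b\}.
\]
We have $H^b_n(t)/H^a_n(t)=e^{(b-a)(n-t)}$. Thus $H_n=H_n^a$ for $t\ge n$, $H_n=H^b_n$ for $t\le n$, and $H_n(n)=e^{-\gamma n}$. If $z_n'=z_{n-1}-z_n$, then $y_n=H^a_nz_n$ solves $y_n'=a(y_{n-1}-y_n)$, and likewise for $b$.

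\begin{lemma}\label{lem:bar}
There is an integer $M\ge1$ with $|t_n-n|\le M$ for all $n\ge0$. Moreover,
\[
|w_n(t)|\le C(1+|t-n|)(1+t)^{-3/2}H_n(t)\qquad(n\in\Z,\ t\ge0).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:bar}.\end{proof}

\begin{lemma}\label{lem:slope}
There are $A_+,A_-,C>0$ such that, for every integer $h>M+1$,
\[
\limsup_{t\to\infty}\left|\frac{t^{3/2}w_{\ft-h}(t)}{H_{\ft-h}(t)}-A_+h\right|\le C\ln h,\qquad
\limsup_{t\to\infty}\left|\frac{t^{3/2}w_{\ft+h}(t)}{H_{\ft+h}(t)}+A_-h\right|\le C\ln h.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:slope}.\end{proof}

We join these two estimates with a travelling wave. Let $g(\xi)=(1-\xi)^+e^{-(b-a)\xi}$, and let $v$ be the locally bounded solution of the renewal equation
\[
v(\xi)=g(\xi)+\int_{(\xi-1)^+}^\xi v(u)\,du\qquad(\xi\ge0).
\]
It is continuous and positive. By the key renewal theorem, $v(\xi)\to J=2\int_0^1g$. Define
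\[
\omega(x)=xe^{(1-a)x}\quad(x\ge0),\qquad \omega(x)=-e^{(1-b)x}\int_0^{-x}v(u)\,du\quad(x\le0).
\]
Differentiating on each of $x>0$, $-1<x<0$ and $x<-1$ shows that
\begin{equation}\label{eq:wave}
\omega'(x)=e^\gamma F(\omega(x+1))-F(\omega(x)).
\end{equation}
The function $\omega$ is a $C^1$ bijection of $\R$ with $\omega'>0$ and $\omega(0)=0$. Choose $A>0$ and $c_0\in\R$ so that $A_+=Ae^{-(1-a)c_0}$ and $A_-=AJe^{(b-1)c_0}$.

\begin{proposition}\label{prop:conv}
As $n\to\infty$, $n^{3/2}e^{\gamma n}w_n(n+c_0+x)\to A\omega(x)$ locally uniformly in $x$. In particular, $\delta_n:=t_n-n-c_0\to0$.
\end{proposition}

\begin{proof}
Define $\tau_n(t)$ by
\[
t^{3/2}w_n(t)=Ae^{-\gamma n}\omega(\eta_n),\qquad \eta_n=t-n-c_0+\tau_n(t).
\]
For $h>M+1$, let $\Theta_h=\limsup_{t\to\infty}\max_{|n-\ft|\le h}|\tau_n(t)|$, which is finite by Lemma \ref{lem:bar}. Let $\Theta_h'\le\Theta_h$ be the same quantity with the maximum restricted to $|n-\ft|=h$. It suffices to show that $\Theta_h=0$ for every $h$.

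For fixed $s$ and $x=t-n$,
\[
\frac{Ae^{-\gamma n}\omega(x-c_0+s)}{H_n(t)}\sim
\begin{cases}A_+e^{(1-a)s}x,&x\to+\infty,\\ A_-e^{-(b-1)s}x,&x\to-\infty.\end{cases}
\]
Take $s=\pm\varepsilon$ and compare with Lemma \ref{lem:slope}. Since $\omega$ is increasing, $\Theta_h'\le\varepsilon$ for large $h$. Hence $\Theta_h'\to0$.

Now fix $h$. Equations \eqref{eq:ode} and \eqref{eq:wave} give
\[
\omega'(\eta_n)\tau_n'=e^\gamma\big[F(\omega(\eta_{n-1}))-F(\omega(\eta_n+1))\big]+\tfrac3{2t}\omega(\eta_n).
\]
For $n-h\le t<n+h$, both $n$ and $n-1$ are within $h$ of $\ft$, so $\eta_n$ and $\eta_{n-1}$ are bounded. Since $\eta_{n-1}-(\eta_n+1)=\tau_{n-1}-\tau_n$, on this interval
\[
\tau_n'=r_n(t)(\tau_{n-1}-\tau_n)+O(1/n),\qquad 0\le r_n(t)\le C_h.
\]
Up to $O(1/n)$, therefore, $\tau_n(t)$ is a weighted average of $\tau_n(n-h)$ and of the values of $\tau_{n-1}$ on $[n-h,t]$. The weight on $\tau_n(n-h)$ is at least $\kappa=e^{-2hC_h}$. This covers every index in the definition of $\Theta_h$ except $n=\ft-h$, which is controlled by $\Theta_h'$. Thus $\Theta_h\le\kappa\Theta_h'+(1-\kappa)\Theta_h$, so $\Theta_h\le\Theta_h'$. As $\Theta_h$ is non-decreasing in $h$, it vanishes.
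\end{proof}

\subsection{The Complete Expansion}\label{sec:exp}

We now observe the system once per step. Fix $0<\nu<\min\{\ln(1/a),\ln b\}$. Let $\cX\subset\cY$ be the Hilbert spaces of sequences on $\Z$ with squared norms $\sum_ie^{2\nu|i|}|x_i|^2$ and $\sum_ie^{-2\nu|i|}|x_i|^2$. Choose $n_0>|c_0|+1$ so that $|\delta_n|<\frac12$ for $n\ge n_0-1$. For $n\ge n_0$ and $|u|\le\frac12$, put
\[
x^n_i(u)=\frac{e^{\gamma n}w_{n+i}(n+c_0+u)}{H_i(-1/2)},\qquad x^n=x^n(-\tfrac12).
\]
These sequences lie in $\cX$ because $w$ is bounded. By Lemma \ref{lem:bar}, $\|x^n\|_\cY=O(n^{-3/2})$.

Only coordinate $0$ changes sign during this period, and it does so at $u=\delta_n$. Hence $x^n(u)$ solves $x'=L_-x$ before that time and $x'=L_+x$ afterwards. The matrices $L_\pm$ are bidiagonal, have bounded entries, do not depend on $n$, and differ only in column $0$. Also $x^{n+1}=Dx^n(\frac12)$ for a fixed bounded weighted shift $D$. Define
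\[
S(\delta)=De^{(1/2-\delta)L_+}e^{(1/2+\delta)L_-},\qquad \ell(\delta)x=\big(e^{(1/2+\delta)L_-}x\big)_0.
\]
Then
\begin{equation}\label{eq:map}
x^{n+1}=S(\delta_n)x^n,\qquad \ell(\delta_n)x^n=0.
\end{equation}
Here $\ell(\delta)$ is an entire family of bounded functionals on $\cY$. Because $L_\pm$ differ only in column $0$, we have $S'(\delta)x=(\ell(\delta)x)\,q(\delta)$ for an entire $\cX$-valued function $q$. Writing $S=S(0)$ and $E^{n+1}=x^{n+1}-Sx^n$, we obtain
\begin{equation}\label{eq:err}
E^{n+1}=\int_0^{\delta_n}\big[(\ell(u)-\ell(\delta_n))x^n\big]q(u)\,du=\delta_n^2B(\delta_n)x^n,
\end{equation}
where $B$ is an entire family of bounded operators from $\cY$ to $\cX$. With $E^{n_0}=x^{n_0}$,
\begin{equation}\label{eq:conv}
x^n=\sum_{k=n_0}^nS^{n-k}E^k.
\end{equation}
Finally, $w_n'(t_n)=aw_{n-1}(t_n)$, so Proposition \ref{prop:conv} gives
\begin{equation}\label{eq:trans}
n^{3/2}\ell'(\delta_n)x^n\to A/H_0(-\tfrac12)>0.
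\end{equation}

For $r\ge1$, say that a sequence $y_n$ in a Banach space is in $\cA_r$ if $n^{3/2}y_n$ is a polynomial in $1/n$ up to an error $O(n^{-r})$. This property is unaffected by shifting the index or changing finitely many terms.

\begin{lemma}\label{lem:res}
As operators from $\cX$ to $\cY$, the powers $S^n$ form a sequence in $\cA_r$ for every $r$.
\end{lemma}
\begin{proof}See Appendix \ref{app:res}.\end{proof}

\begin{lemma}\label{lem:alg}
If a sequence of operators $K_n$ and a sequence of vectors $y_n$ are in $\cA_r$, then so is $\sum_{k=0}^nK_{n-k}y_k$.
\end{lemma}
\begin{proof}See Appendix \ref{app:alg}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We first show that $\delta_n=O(1/n)$. By \eqref{eq:map}, \eqref{eq:trans} and Taylor's formula, $|\delta_n|$ and $n^{3/2}|\ell(0)x^n|$ are within constant factors of each other for large $n$. By Lemma \ref{lem:res}, $\ell(0)S^n=n^{-3/2}G+O(n^{-5/2})$ for a functional $G$ on $\cX$. By \eqref{eq:err}, $\|E^k\|_\cX\le C\delta_{k-1}^2k^{-3/2}$ for $k>n_0$.

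Put $\bar\delta(s)=\sup_{k\ge s}|\delta_k|$. Splitting \eqref{eq:conv} at $k=n/2$ gives
\[
n^{3/2}\ell(0)x^n=\sum_{k\le n/2}GE^k+O\Big(\frac1n\sum_{k\le n/2}k\|E^k\|_\cX\Big)+O\big(\bar\delta(n/3)^2\big).
\]
The left side and both error terms tend to zero, so $\sum_kGE^k=0$. The first sum thus equals $-\sum_{k>n/2}GE^k$, and
\begin{equation}\label{eq:boot}
|\delta_n|\le C\bar\delta(n/3)^2+\frac Cn\Big(1+\sum_{1\le k\le n}k^{-1/2}\delta_k^2\Big).
\end{equation}
Since $\bar\delta\to0$, this implies $\bar\delta(s)\le\frac12\bar\delta(s/3)+Cs^{-1/2}$ for large $s$. As $\sqrt3<2$, iteration gives $\bar\delta(s)=O(s^{-1/2})$. Substituting into \eqref{eq:boot} gives $\delta_n=O(1/n)$. In particular $\|E^n\|_\cX=O(n^{-7/2})$, so $(E^n)\in\cA_2$.

Now suppose that $(E^n)\in\cA_r$ in $\cX$. By \eqref{eq:conv} and Lemmas \ref{lem:res} and \ref{lem:alg}, $(x^n)\in\cA_r$ in $\cY$. The limit $x^\infty$ of $n^{3/2}x^n$ satisfies $\ell(0)x^\infty=0$ and, by \eqref{eq:trans}, $\ell'(0)x^\infty\ne0$. By the implicit function theorem, $\delta_n$ is a fixed smooth function of $n^{3/2}x^n$ for large $n$. Hence $\delta_n$ is a polynomial in $1/n$ up to $O(n^{-r})$.

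Because $\delta_n=O(1/n)$, its square is a polynomial in $1/n$ up to $O(n^{-r-1})$. Equation \eqref{eq:err} then gives $(E^n)\in\cA_{r+1}$. Induction on $r$ completes the proof.
\end{proof}

\subsection{The Regret Constant}\label{sec:regret}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Lemma \ref{lem:bar} gives $\mu(s)\le Ce^{-\gamma s}$, so $\rho^*<\infty$. The probability in \eqref{eq:opt} is at most one. For each $s$, it tends to one when $n/T\to\alpha\in(a,b)$. Dominated convergence gives the limit, and hence $\hat\rho_\opt=\rho^*$. Every policy has $\rho_{\mathrm P}\ge\rho_\opt$.

(b) Since $w_k$ is monotone, the right side of \eqref{eq:gap} is at most $\lambda_2\sum_{k>m}|\hat t_k-t_k|\,|w_k(\hat t_k)|$. Lemma \ref{lem:bar} gives $|\hat t_k-t_k|\le Ck$ and
\[
a\hat t_k\le\max\{a,a/\beta\}k+C,\qquad b\hat t_k\ge\min\{b,b/\beta\}k-C.
\]
The maximum is below one and the minimum is above one. By \eqref{eq:duh} and Chernoff's bound, $|w_k(\hat t_k)|$ decays exponentially in $k$, uniformly in $m<k$. This proves the first inequality.

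For $\beta=\beta^*=1$, Theorem \ref{thm:exp} gives $|\hat t_k-t_k|=|\delta_m-\delta_k|\le C(k-m)(1+m)^{-2}$. The interval $I_k$ is within a bounded distance of $k$, so $|w_k'|\le Ck^{-3/2}e^{-\gamma k}$ there by \eqref{eq:ode} and Lemma \ref{lem:bar}. The sum is therefore at most
\[
C(1+m)^{-4}\sum_{k>m}(k-m)^2k^{-3/2}e^{-\gamma k}\le C(1+m)^{-11/2}e^{-\gamma m}.
\]

(c) Fix an integer $d$ such that $I_{m+1}\subset[t_m,\hat t_{m+d}-1]$ for all $m$; Lemma \ref{lem:bar} makes this possible. Start with $n$ units at $T=\hat t_n$. Until time $t_m$, the policy follows a line of slope $\beta$. The values $R(\hat t_k)-k$, for $k=n,n-1,\ldots,m$, thus follow the Markov chain of \citet[Section 2.2.1]{BET}. That chain is irreducible, aperiodic and positive recurrent for $\beta\in(a,b)$. So, as $n\to\infty$, $\Prob(R(\hat t_{m+d})=m+d)$ has a positive limit that does not depend on $m$.

Given this event, with probability at least $1/C$ there are exactly $d-1$ offline orders in the next unit of time and no other orders until time $t_m$. In that case $R=m+1$ throughout $I_{m+1}$. Since $n/\hat t_n\to\beta$, part (a) and \eqref{eq:gap} give
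\[
\hat\rho_{\beta,m}\ge\rho^*+C^{-1}\int_{I_{m+1}}|w_{m+1}(t)|\,dt.
\]
By Proposition \ref{prop:conv}, the integral is asymptotic to $Am^{-3/2}e^{-\gamma(m+1)}\int_0^{1/\beta-1}\omega$. The last factor is positive when $\beta\ne1$.
\end{proof}

\subsection{Thresholds Near the Extreme Slopes}\label{sec:test}

\begin{lemma}\label{lem:sup}
Let $N$ be a rate-one Poisson process, and let $Z(t)$ be either $N(t)-t$ or $t-N(t)$. Let $\psi\ge0$ be continuous and non-decreasing on $[0,\infty)$. Then $\E\sup_t(Z(t)-\psi(t)\sqrt t)^+<\infty$ if and only if \eqref{eq:test} holds.
\end{lemma}
\begin{proof}See Appendix \ref{app:sup}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
The policy earns $p_2n+(p_1-p_2)N_1(T)-p_2R(0)^+-(p_1-p_2)R(0)^-$. Its shortfall against hindsight is therefore
\begin{equation}\label{eq:path}
p_2\big[R(0)^+-(n-N_{1,2}(T))^+\big]+(p_1-p_2)\big[R(0)^--(N_1(T)-n)^+\big],
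\end{equation}
and both brackets are non-negative. Put
\[
Y_+=\sup_t(\theta(t)-N_{1,2}(t))^+,\qquad Y_-=\sup_t(N_1(t)-\theta(t))^+.
\]
The first bracket vanishes if no online order is rejected. Otherwise, the position at the time $t$ of the last rejection is at most $\theta(t)$, and every later order lowers it, so $R(0)^+\le Y_++1$. In the same way, the last acceptance shows that the second bracket is at most $Y_-+1$.

In case (i), there is $\beta\in(\lambda_1,\lambda_{1,2})$ with $\theta(t)-\theta(s)\le\beta(t-s)+C$ for all $t\ge s$. Hence $\E Y_+<\infty$. By Lemma \ref{lem:sup}, $\E Y_-<\infty$ exactly when \eqref{eq:test} holds, since neither condition is affected by rescaling time or changing $\theta$ on a bounded interval. This proves sufficiency.

Suppose instead that $\E Y_-=\infty$. Take $n=\lceil\alpha T\rceil$ with $\alpha\in(\beta,\lambda_{1,2})$. Considering the last rejection in $(s,T]$, if there is one, gives
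\begin{gather*}
R(s)\le\max\{n-N_{1,2}(T)+N_{1,2}(s),\ \theta(s)+\Xi(s)\},\\
\Xi(s)=C+1+\sup_{t\ge s}\big[\beta(t-s)-N_{1,2}(t)+N_{1,2}(s)\big].
\end{gather*}
The first term of the maximum tends to $-\infty$ almost surely as $T\to\infty$. Choose an integer $d$ with $\Prob(\Xi(0)\le d)\ge\frac12$, and let $s_j=\inf\{t:N_1(t)-\theta(t)\ge j\}$. By the strong Markov property, applied with $t$ increasing, the event $\{s_j<\infty,\ \Xi(s_j)\le d\}$ has probability at least $\frac12\Prob(Y_->j)$. On this event, $R(0)\le R(s_j)-N_1(s_j)\le d-j$ for all large $T$. Fatou's lemma yields
\[
\liminf_{T\to\infty}\E R(0)^-\ge\tfrac12\sum_{j>d}\Prob(Y_->j)=\infty.
\]
Since $\E(N_1(T)-n)^+\to0$, the regret is unbounded by \eqref{eq:path}.

In case (ii), $\theta(t)-\theta(s)\ge\beta(t-s)-C$ for some $\beta\in(\lambda_1,\lambda_{1,2})$, and $Y_+$ and $Y_-$ exchange roles. For necessity, take $\alpha\in(\lambda_1,\beta)$. The last acceptance gives
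\begin{gather*}
R(s)\ge\min\{n-N_1(T)+N_1(s),\ \theta(s)-\Xi(s)\},\\
\Xi(s)=C+1+\sup_{t\ge s}\big[N_1(t)-N_1(s)-\beta(t-s)\big].
\end{gather*}
With $s_j=\inf\{t:\theta(t)-N_{1,2}(t)\ge j\}$, the same argument shows that $\E Y_+=\infty$ implies $\E R(0)^+\to\infty$. Meanwhile $\E(n-N_{1,2}(T))^+\to0$.
\end{proof}

\subsection{Discussion}

The rates alone determine the limiting slope of the optimal threshold, and the prices enter its expansion only through $c_0,c_1,\ldots$. We do not have closed forms for these coefficients. The series for $\rho^*$ is not in closed form either, but its $k$-th term is $O(k^{-3/2}e^{-\gamma k})$. We do not claim that the power $m^{-11/2}$ is always attained, since $c_1$ may vanish. For $m\ge1$, the $(\beta,m)$-\LT{} policy needs the rates and prices in order to compute $t_1,\ldots,t_m$, and those $m$ numbers then serve every $n$ and $T$.

\section{Generalization to Multiple Customer Classes}

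Consider $K$ classes with rates $\lambda_1,\ldots,\lambda_K>0$ and prices $p_1>\cdots>p_K>p_{K+1}=0$. Put $\Lambda_j=\lambda_1+\cdots+\lambda_j$. For $j<K$, let $t_n^j$ be the time at which $V_n-V_{n-1}$ equals $p_{j+1}$. With $n$ units left, the optimal policy accepts class $j+1$ exactly when $t\le t_n^j$.

Define $\beta_j^*$ and $\gamma_j$ by \eqref{eq:beta}, with $(\Lambda_j,\lambda_{j+1})$ in place of $(\lambda_1,\lambda_2)$. Given slopes $\beta_j\in(\Lambda_j,\Lambda_{j+1})$, the $(\boldsymbol\beta,m)$-\LT{} policy keeps the first $m$ switching times of class $j+1$ and continues with steps $1/\beta_j$.

\begin{theorem}\label{thm:multi}
For each $j<K$, the times $t_n^j$ have an expansion as in Theorem \ref{thm:exp}, with slope $\beta_j^*$. Both inequalities of Theorem \ref{thm:main}(b) hold for $(\boldsymbol\beta,m)$-\LT{} policies, with $\boldsymbol\beta^*=(\beta_j^*)_j$ and $\gamma=\min_j\gamma_j$.
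\end{theorem}

\begin{proof}
Fix $j$, rescale so that $\beta_j^*=1$, and define $F$ and $H$ with $a=\Lambda_j$ and $b=\Lambda_{j+1}$. Put $u_n=V_n-V_{n-1}-p_{j+1}$, with $u_n=p_1-p_{j+1}$ for $n\le0$. The Bellman equation gives $u_n'=F_K(u_{n-1})-F_K(u_n)$. Here $F_K$ is continuous, vanishes at zero, and has slope $\Lambda_i$ where $u+p_{j+1}\in(p_{i+1},p_i)$. The monotonicity statements of Section \ref{sec:prelim} hold for $u$ with the same proof.

Let $w_n=F^{-1}(F_K(u_n))$, $d_+=p_j-p_{j+1}$ and $d_-=p_{j+1}-p_{j+2}$. Then $w_n$ and $u_n$ have the same sign and comparable size, and they agree in $[-d_-,d_+]$. The map $F^{-1}\circ F_K$ has slope at most one above $d_+$ and at least one below $-d_-$. Since $u_n'\ge0$, almost everywhere
\[
w_n'=F(w_{n-1})-F(w_n)+e_n.
\]
The term $e_n$ is uniformly bounded. It is non-positive when $w_n>d_+$, non-negative when $w_n<-d_-$, and zero otherwise. It vanishes for $n\le0$.

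Appendix \ref{app:bar} allows for such a term, so Lemma \ref{lem:bar} and its barriers remain valid. In \eqref{eq:duh}, the two price factors become $w_0$ and $|w_1(0)|$, and $e$ adds a non-positive term to each line. The Poisson tail bounds on $w^\pm$ therefore persist. By Chebyshev's inequality, $e_n(t)<0$ requires $n\le at+C\sqrt{1+t}$, and $e_n(t)>0$ requires $n\ge bt-C\sqrt{1+t}$. Since $1-x+x\ln x>0$ for $x\in\{a,b\}$, summing geometric series gives, for small enough $\nu,\kappa>0$,
\begin{equation}\label{eq:far}
\sum_ne^{\nu|n-t|}\left(\frac{e_n^-(t)}{H^a_n(t)}+\frac{e_n^+(t)}{H_n^b(t)}\right)\le Ce^{-\kappa t}.
\end{equation}

By \eqref{eq:far}, including the new terms in the measure $\sigma$ of Appendix \ref{app:slope} preserves \eqref{eq:sigma}, so Lemma \ref{lem:slope} holds. Proposition \ref{prop:conv} uses the differential equation only for large $t$ and bounded $|n-t|$, where $e_n=0$. By \eqref{eq:far} and variation of constants, the identities \eqref{eq:map} and \eqref{eq:err} acquire errors $O(e^{-\kappa n})$, measured in $\cX$ for the vector identities. These errors do not affect any estimate in the proof of Theorem \ref{thm:exp}.

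Finally, \eqref{eq:gap} becomes a sum of one expression for each $j$, with integrand at most $\lambda_{j+1}|u_k|\le C|w_k|$. Each is bounded as in Theorem \ref{thm:main}(b).
\end{proof}

\section{Comparison with Numerical Results}

We report no new simulations, but the computations of \citet[Section 4]{BET} provide a check. For $\lambda_1=\lambda_2=1$, Theorem \ref{thm:exp} gives a limiting step width of $\ln2\approx0.693$ and a slope of $\beta^*\approx1.4427$. With $p_1=2$, they observe widths near $0.69$ for each $p_2\in\{0.1,1,1.9\}$. For $p_2=1$, they find a slope of about $1.4420$ near $t=100$.

\begin{thebibliography}{99}\small
\bibitem[Arlotto and Gurvich(2019)]{AG} A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9, 2019.
\bibitem[Arlotto et al.(2026)]{ALLW} A. Arlotto, Y. Liang, M. Liu and Y. Wei. Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294, 2026.
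\bibitem[Banerjee et al.(2024)]{BET} D. Banerjee, A. Erera and A. Toriello. On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443, 2024.
\bibitem[Bramson(1983)]{Bramson} M. Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} 44, 1983.
\bibitem[Brunet and Derrida(2015)]{BD} \'E. Brunet and B. Derrida. An exactly solvable travelling wave equation in the Fisher--KPP class. \emph{J. Stat. Phys.} 161, 2015.
\bibitem[Bumpensanti and Wang(2020)]{BW} P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science} 66, 2020.
\bibitem[Chow and Lai(1975)]{CL} Y. S. Chow and T. L. Lai. Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings. \emph{Trans. Amer. Math. Soc.} 208, 1975.
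\bibitem[Feng and Xiao(2001)]{FX} Y. Feng and B. Xiao. A dynamic airline seat inventory control model and its optimal policy. \emph{Operations Research} 49, 2001.
\bibitem[Henkin and Polterovich(1991)]{HP} G. Henkin and V. Polterovich. Schumpeterian dynamics as a non-linear wave theory. \emph{J. Math. Econom.} 20, 1991.
\bibitem[Hodge(2008)]{Hodge} D. Hodge. Doctoral thesis, 2008, as cited by Banerjee et al. (2024).
\bibitem[Jensen and Kato(1979)]{JK} A. Jensen and T. Kato. Spectral properties of Schr\"odinger operators and time-decay of the wave functions. \emph{Duke Math. J.} 46, 1979.
\bibitem[Koml\'os et al.(1976)]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete} 34, 1976.
\bibitem[Li and Zhang(2026)]{LZ} M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
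\bibitem[Liang(1999)]{Liang} Y. Liang. Solution to the continuous time dynamic yield management model. \emph{Transportation Science} 33, 1999.
\bibitem[Nolen et al.(2017)]{NRR} J. Nolen, J.-M. Roquejoffre and L. Ryzhik. Convergence to a single wave in the Fisher--KPP equation. \emph{Chinese Ann. Math. B} 38, 2017.
\bibitem[Peskir and Shiryaev(2000)]{PS} G. Peskir and A. N. Shiryaev. Sequential testing problems for Poisson processes. \emph{Ann. Statist.} 28, 2000.
\bibitem[Pickands(1969)]{Pickands} J. Pickands. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 1969.
\bibitem[Reed and Simon(1978)]{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics IV}. Academic Press, 1978.
\bibitem[Vera and Banerjee(2021)]{VB} A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science} 67, 2021.
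\end{thebibliography}

\appendix
\section{Omitted Proofs and Technical Details}

\subsection{Proof of Lemma \ref{lem:bar}}\label{app:bar}

For $n\in\Z$ and $t\ge0$, put $x=t-n$ and
\[
\phi_n(t)=x\,\frac{f(t+1,n+1)}{t+1},\qquad \Phi_n(t)=x\sum_{k\ge1}\frac{f(t+k,n+k)}{k^2(t+k)}.
\]
Both solve $z_n'=z_{n-1}-z_n$, because $(s-j)f(s,j)/s=f(s,j)-f(s,j-1)$. For $s\ge1$, Stirling's formula gives $f(s,j)\le Cs^{-1/2}$, and $f(s,j)\ge C^{-1}s^{-1/2}$ when $|j-s|\le\sqrt s$. Hence
\begin{align}
|\phi_n|\le|\Phi_n|&\le C|x|(1+t)^{-3/2},\label{eq:b1}\\
|\phi_n|&\ge C^{-1}|x|(1+t)^{-3/2}\quad\text{if }x^2\le1+t,\label{eq:b2}\\
|\Phi_n|&\ge C^{-1}|x|(1+x^2)^{-2}(1+t+x^2)^{-3/2}.\label{eq:b3}
\end{align}
For \eqref{eq:b3}, keep only the term $k=\lceil x^2\rceil+1$.

For a small $\kappa>0$, define the continuous functions
\[
\overline U_n=\begin{cases}\kappa H^a_n\Phi_n,&t\ge n,\\ H^b_n\phi_n,&t\le n,\end{cases}\qquad
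\underline U_n=\begin{cases}H^a_n\phi_n,&t\ge n,\\ \kappa H^b_n\Phi_n,&t\le n.\end{cases}
\]
The residual $U_n'-F(U_{n-1})+F(U_n)$ of each vanishes outside $[n-1,n]$. On $(n-1,n)$ the two residuals are, respectively,
\[
H_n^a\big(e^{(b-a)(n-t)}\phi_{n-1}-\kappa\Phi_{n-1}\big)\quad\text{and}\quad
H_n^a\big(\kappa e^{(b-a)(n-t)}\Phi_{n-1}-\phi_{n-1}\big).
\]
By \eqref{eq:b1} and \eqref{eq:b2}, we can choose $\kappa$ so that the first is non-negative and the second is non-positive. Thus $\overline U$ is a supersolution of the equation in \eqref{eq:ode}, and $\underline U$ is a subsolution. The same holds for their positive multiples and index shifts.

The product $H^a_n\phi_n=e^{a-1}[a^{-1}f(a(t+1),n+1)-f(a(t+1),n)]$ is bounded, and so is $H_n^b\phi_n$. In the two-class problem, put $d_+=p_1-p_2$ and $d_-=p_2$. Choose $\varepsilon>0$ so that $\varepsilon\overline U\ge-d_-$ and $\varepsilon\underline U\le d_+$ everywhere.

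By \eqref{eq:b3} and $H^a_{-M}(t)\ge e^{(1-a)(t+M)}$, we have $\inf_t\overline U_{-M}(t)\to\infty$ as $M\to\infty$. Similarly, $\underline U_n(0)\to-\infty$ as $n\to\infty$. For large $M$, therefore,
\begin{equation}\label{eq:sand}
\varepsilon\underline U_{n+M}(t)\le w_n(t)\le\varepsilon\overline U_{n-M}(t)
\end{equation}
holds for $n=0$ and all $t$, and for $t=0$ and all $n\ge1$.

Suppose that \eqref{eq:sand} holds at index $n-1$. Since $F$ is increasing, $w_n-\varepsilon\overline U_{n-M}$ has non-positive derivative almost everywhere on the set where it is positive. So it never becomes positive. The lower bound follows in the same way, and induction gives \eqref{eq:sand} for all $n\ge0$. The upper comparison uses the equation only where $w_n>-d_-$, and the lower one only where $w_n<d_+$. Both therefore remain valid with the term $e_n$ from the proof of Theorem \ref{thm:multi}.

The signs in \eqref{eq:sand} give $|t_n-n|\le M$, and \eqref{eq:b1} gives the bound on $|w_n|$ for $n\ge0$. For $n<0$ that bound is immediate, since $w_n$ is constant. \qed

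\subsection{Proof of Lemma \ref{lem:slope}}\label{app:slope}

Let $z_n$ be $w_n^+/H_n^a$ or $w_n^-/H_n^b$. Using $f(a(t-s),n-k)/H^a_n(t)=f(t-s,n-k)/H^a_k(s)$ and its analogue for $b$, we rewrite \eqref{eq:duh} as
\[
z_n(t)=\int_{s\le t}f(t-s,n-k)\,\sigma(dk,ds).
\]
The signed measure $\sigma$ on $\Z\times[0,\infty)$ has atoms $z_k(0)$ at $(k,0)$, which decay geometrically in $|k|$. Along $(k(s),s)$ it has density $-\mu(s)/H^a_{k(s)}(s)$ or $-\mu(s)/H^b_{k(s)}(s)$, respectively. By Lemma \ref{lem:bar},
\begin{equation}\label{eq:sigma}
\int_{j\le s\le j+1}(1+|k-s|)\,|\sigma|(dk,ds)\le C(1+j)^{-3/2}\qquad(j\ge0).
\end{equation}

Fix $h>M+1$. Both $\sqrt{2\pi t}\,z_{\ft+h}(t)$ and $\sqrt{2\pi t}\,z_{\ft-h}(t)$ tend to the total mass of $\sigma$. Indeed, since $f(u,\cdot)\le C(1+u)^{-1/2}$, the range $s>t/2$ contributes $O(t^{-1/2})$, and the local limit theorem and dominated convergence handle $s\le t/2$. One of the two functions is identically zero by Lemma \ref{lem:bar}. So $\sigma$ has total mass zero.

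Put $u=t-s$ and $\xi=k-s+t-\ft$. Fourier inversion gives
\[
\Delta:=f(u,\ft+h-k)-f(u,\ft-h-k)=\frac1\pi\int_{-\pi}^\pi\sin(hy)\,e^{-u(1-\cos y)}\sin\big(\xi y-u(y-\sin y)\big)\,dy.
\]
The last sine is at most $|\xi y|+u|y|^3/6$ in absolute value, and $1-\cos y\ge2y^2/\pi^2$. Hence
\[
|\Delta|\le C(1+|\xi|)\min\{(1+u)^{-1},\,h(1+u)^{-3/2}\}.
\]
Rescaling $y$ by $\sqrt u$ also shows that $u^{3/2}\Delta-\sqrt{2/\pi}\,h(\xi-\frac12)\to0$ as $u\to\infty$, uniformly for bounded $\xi$.

Now integrate $t^{3/2}\Delta$ against $\sigma$. By \eqref{eq:sigma}, the range $s>t/2$ contributes at most $C\ln h$ in absolute value. By dominated convergence and the zero total mass, the range $s\le t/2$ contributes $\sqrt{2/\pi}\,h\int(k-s)\,d\sigma+o(1)$. Since one of $z_{\ft\pm h}(t)$ vanishes, both estimates of the lemma follow for some real $A_\pm$.

Finally, \eqref{eq:sand} and \eqref{eq:b2} give $A_\pm h+C\ln h\ge C^{-1}(h-M-1)$. Letting $h\to\infty$ shows that $A_\pm>0$. \qed

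\subsection{Proof of Lemma \ref{lem:res}}\label{app:res}

The operator $S$ describes one period of the linear system in which level $i$ switches exactly at $u=i$. If we divide level $i$ by $H_i(u)$ instead of $H_i(-\frac12)$, that system becomes
\[
z_i'=\kappa_i(u)z_{i-1}-z_i,\qquad
\kappa_i(u)=\begin{cases}e^{-(b-a)(i-u)},&i-1<u<i,\\1,&\text{otherwise}.\end{cases}
\]
Moreover $(Sx)_i=z_{i+1}(\frac12)$ when $z(-\frac12)=x$. Thus $S_{ij}$ is the probability of moving from $j$ to $i$ for a random walk with kernel $P_{ij}=f(1,i+1-j)$, which may be killed when it jumps across the line. This killed chain is irreducible and loses mass, so $\sum_n(S^n)_{ij}<\infty$ for all $i,j$. The matrix $Q=P-S$ satisfies $0\le Q_{ij}\le P_{ij}\mathbf 1_{\{j\le0,\,i\ge-1\}}$. It is therefore Hilbert--Schmidt from $\cY$ to $\cX$.

For $|z|<1$, let $\cR_0(z)=\sum_nz^nP^n$ and $\cR(z)=\sum_nz^nS^n$, viewed as operators from $\cX$ to $\cY$. With $\chi(\zeta)=e^{\zeta-1}/\zeta$,
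\[
\cR_0(z)_{ij}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\zeta^{j-i-1}}{1-z\chi(\zeta)}\,d\zeta.
\]
On the unit circle, $|\chi(\zeta)|<1$ unless $\zeta=1$. So $\cR_0$ extends analytically across each point $z\ne1$ of the unit circle.

Near $z=1$, put $\eta=\sqrt{1-z}$. Choose $\nu'\in(0,\nu)$ so that the double root $\zeta=1$ is the only root of $\chi=1$ in $e^{-\nu'}\le|\zeta|\le e^{\nu'}$. The roots of $z\chi=1$ in this annulus are then $\zeta(\pm\eta)$, where $\zeta(\eta)=1+\sqrt2\eta+\cdots$ is analytic. Moving the contour to $|\zeta|=e^{\nu'}$ gives a term analytic in $z$, plus
\[
\frac{\zeta(\eta)^{j-i-1}}{z\chi'(\zeta(\eta))}.
\]
The entries are $O(e^{\nu'|i-j|}/|\eta|)$. Hence $\cR_0$ extends to an operator-valued meromorphic function of $\eta$ near zero, with a simple pole and a rank-one residue.

For $|z|<1$, the operator $I+zQ\cR_0$ on $\cX$ has inverse $I-zQ\cR$, and $\cR=\cR_0(I+zQ\cR_0)^{-1}$. We use the meromorphic Fredholm theorem \citep[Theorem XIII.13]{RS}. It states that if $K$ is a meromorphic family of compact operators on a connected domain, with finite-rank principal parts, and $I+K$ is invertible somewhere, then $(I+K)^{-1}$ is meromorphic. So $\cR$ is meromorphic in $z$ near each $z\ne1$ on the unit circle, and meromorphic in $\eta$ near zero. Each entry of $\cR$ is bounded on $|z|<1$ by $\sum_n(S^n)_{ij}$. There is therefore no pole on the circle or at $\eta=0$.

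It follows that for every $p$ there are operators $B_k$ such that $\cR(z)-\sum_{k<p}B_k(1-z)^{k+1/2}$ is $C^p$ on the closed disc. Its Taylor coefficients are $O(n^{-p})$. The coefficient of $z^n$ in $(1-z)^{k+1/2}$ is
\[
g_n^k=\frac{\Gamma(n-k-\frac12)}{\Gamma(-k-\frac12)\,\Gamma(n+1)}.
\]
By Stirling's series, $n^{k+3/2}g_n^k$ has a complete expansion in powers of $1/n$ with a non-zero leading term. Taking $p=r+2$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:alg}}\label{app:alg}

A sequence is in $\cA_r$ exactly when it is a combination of the sequences $g^0,\ldots,g^{r-1}$ above plus a remainder $O(n^{-3/2-r})$. The convolution of $g^k$ and $g^l$ has finite support, because its generating function is $(1-z)^{k+l+1}$. The convolution of two remainders is $O(n^{-3/2-r})$.

It remains to treat $\sum_jg^k_{n-j}y_j$ for a remainder $y$. The terms with $j>n/2$ contribute $O(n^{-3/2-r})$. For $j\le n/2$, Taylor's formula gives
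\[
g^k_{n-j}=\sum_{i<r}P_i(j)\,n^{-3/2-i}+O\big((1+j)^rn^{-3/2-r}\big),
\]
where $P_i$ is a polynomial of degree at most $i$. The errors sum to $O(n^{-3/2-r})$, since $\sum_j(1+j)^r\|y_j\|<\infty$. Extending the sums $n^{-3/2-i}\sum_{j\le n/2}P_i(j)y_j$ to all $j$ costs $O(n^{-2-r})$. The result is in $\cA_r$. \qed

\subsection{Proof of Lemma \ref{lem:sup}}\label{app:sup}

For $k\ge0$, let $U_k$ and $Y_k$ be the suprema of $Z(t)/\sqrt t$ and $(Z(t)-\psi(t)\sqrt t)^+$ over the block $[e^k,e^{k+1}]$. Let $U$ be the analogue of $U_k$ for a Brownian motion $W$. It is the maximum over a unit interval of a stationary Ornstein--Uhlenbeck process.

We use two classical facts. First, $\Prob(U>u)\sim Cue^{-u^2/2}$ as $u\to\infty$ \citep{Pickands}, so $\E(U-u)^+$ is within constant factors of $e^{-u^2/2}$ for $u\ge-1$. Second, $Z$ and $W$ can be coupled so that $\sup_{t\le T}|Z-W|\le C\ln T$ outside an event of probability $O(T^{-2})$ \citep{KMT}. Thus $|U_k-U|\le Cke^{-k/2}$ outside an event of probability $O(e^{-2k})$.

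By Doob's inequality, $\E U_k^2$ is bounded, so that event contributes $O(e^{-k})$ by Cauchy--Schwarz. Treating $u\le k$ and $u>k$ separately, we get, for large $k$ and all $u\ge0$,
\begin{equation}\label{eq:block}
C^{-1}e^{-u^2/2}-Ce^{-k}\le\E(U_k-u)^+\le Ce^{-u^2/2}+Ce^{-k}.
\end{equation}
Monotonicity of $\psi$ gives
\[
e^{k/2}(U_k-\psi(e^{k+1}))^+\le Y_k\le e^{(k+1)/2}(U_k-\psi(e^k))^+.
\]
So $\sum_k\E Y_k<\infty$ exactly when $\sum_ke^{k/2-\psi(e^k)^2/2}<\infty$, which is equivalent to \eqref{eq:test}. This proves sufficiency.

Conversely, suppose that the overall supremum has finite mean. Then $\E Y_k$ is bounded, and \eqref{eq:block} forces $\psi(e^k)^2\ge k-C$. For $x>0$, let $s$ be the first time that $Z(t)-\psi(t)\sqrt t$ exceeds $x$. The overshoot is at most one. If $e^l\ge4s$, the event $Y_l>x$ requires
\[
Z(t)-Z(s)\ge\tfrac12\psi(e^l)e^{l/2}-1\quad\text{for some }t\in[s,e^{l+1}].
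\]
By the strong Markov property and Doob's $L^4$ inequality, this has conditional probability at most $C(1+l)^{-2}$. At most four other blocks can have $Y_l>x$. Hence $\sum_l\Prob(Y_l>x)\le C\,\Prob(s<\infty)$. Integrating over $x$ gives $\sum_l\E Y_l<\infty$, and so \eqref{eq:test} holds. \qed

\end{document}
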